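# The exact trade-off between inertia and matrix products in Hermitian generalized companion ℓ-ifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized companion $\ell$-ification is a polynomial formula, the same for all $n$, that turns each $n\times n$ matrix polynomial $P$ of grade $k=m\ell$ into a strong $\ell$-ification. If it preserves the Hermitian structure then, after a normalization of signs, it adds $(m-1-\nu)n$ positive and $\nu n$ negative eigenvalues to the inertia of $P(\xi)$ at every real $\xi$, for a fixed integer $0\le\nu\le(m-1)/2$. Positivity is preserved only when $\nu=0$, whereas the structured $\ell$-ifications of De Terán, Hernando and Pérez have the largest possible $\nu$. For complex Hermitian polynomials, even $\ell$ and $m\ge2$, we prove that a given $\nu$ in this range can be obtained with at most $\mu$ products of $n\times n$ matrices if and only if
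$$2\mu+(\ell+1)(\nu+1)^2\ge k+1.$$
Linear combinations and conjugate transposition are not counted. In particular, preserving positivity costs exactly $(k-\ell)/2$ products. For even $\ell$, we also find the exact threshold for real symmetric formulas without products and, when $m$ is odd, companion forms with $\nu$ of the optimal order $\sqrt m$. For odd $\ell$, the value $\nu=(m-1)/2$ is forced.

## 1. Introduction

The eigenvalue problem for a matrix polynomial
$$P(\lambda)=\sum_{j=0}^k\lambda^jP_j,\qquad P_j\in\mathbb F^{n\times n},\quad \mathbb F\in\{\mathbb R,\mathbb C\},$$
is usually solved through a larger polynomial of lower grade $\ell$ with the same elementary divisors, called a *strong $\ell$-ification* [2]. One would like to obtain it from a fixed formula that retains the symmetries of $P$. In a *companion* $\ell$-ification, each block of each coefficient is a scalar multiple of $I_n$ or of one $P_j$. In a *generalized companion* $\ell$-ification, the blocks may be any polynomials in $P_0,\dots,P_k$.

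Building on the block minimal bases polynomials of [4], De Terán, Hernando and Pérez [3] constructed structured companion $\ell$-ifications for $k=(2d+1)\ell$. They also proved that none exists for $k=4$, $\ell=2$. For those grades, however, they gave a palindromic formula with one matrix product, derived from the work of Huang, Lin and Su [8].

These two constructions differ in their inertia. Up to sign, the quartic formula takes polynomials that are positive on the unit circle to polynomials of the same kind. The Hermitian formulas for $k=(2d+1)\ell$, in contrast, have at least $dn$ eigenvalues of each sign at every real point. Positivity matters because it is the hypothesis of spectral factorization, and for palindromic quadratics it governs the solvability of $X+A^*X^{-1}A=Q$ [5]. This raises two questions.

**(Q1)** How few negative eigenvalues can a structured formula add if it uses no matrix products?

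**(Q2)** How many products are needed to add none?

We show that a Hermitian formula adds $\nu n$ eigenvalues of the less frequent sign, for a fixed integer $\nu$ that we call its *defect*. Our main result answers both questions and all the intermediate ones.

**Theorem 1.1.** *Let $\mathbb F=\mathbb C$, let $\ell$ be even, and let $k=m\ell$ with $m\ge2$. Let $\mu\ge0$ and $0\le\nu\le(m-1)/2$ be integers. There is a Hermitian generalized companion $\ell$-ification of defect $\nu$, valid for all $n$ and computable with at most $\mu$ products in the sense of Definition 2.4, if and only if*
$$2\mu+(\ell+1)(\nu+1)^2\ \ge\ k+1.\tag{1.1}$$

Under these hypotheses the answer to (Q2) is $(k-\ell)/2$. For $m\ge3$, the least defect in (Q1) is
$$\left\lceil\sqrt{\frac{k+1}{\ell+1}}\,\right\rceil-1,$$
compared with $(m-1)/2$ in [3]. Theorem 1.1 transfers to the skew-Hermitian, $*$-alternating and $*$-(anti-)palindromic structures. For real symmetric formulas without products, $(\nu+1)^2$ must be replaced by $\binom{\nu+2}2$.

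Earlier work on definite linearizations [6] and on the sign characteristic [1] concerns pencils, for which the defect cannot vary. We know of no previous bound relating the defect to arithmetic cost. Our constructions extend those of [3, 4]. The rank lemmas behind them use the idea of attaching a line to a curve, familiar from maximal rank theorems for rational curves [7]. The lower bound combines Pan's substitution method [12], a nilpotency criterion of Klep and Volčič [9], and a restriction to a small subspace in the spirit of Lovász [10].

Section 2 defines the defect and the cost. Section 3 introduces the family of $\ell$-ifications that we use, and Section 4 selects its optimal members. Section 5 proves the lower bound, and Section 6 lists some remaining problems.

## 2. Preliminaries

We write $\mathbb F_j[\lambda]$ for the polynomials of degree at most $j$, also called polynomials of *grade* $j$, and set $\mathbb F_{-1}[\lambda]=0$. The operations $Q^*$ and $\overline Q$ act on coefficients only. A polynomial is *Hermitian* if $Q^*=Q$, which means real symmetric when $\mathbb F=\mathbb R$. The inertia $\operatorname{In}H$ lists the numbers of positive, negative and zero eigenvalues of $H$.

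A polynomial $L$ of grade $\ell$ is an *$\ell$-ification* of $P$ if it is unimodularly equivalent to $I\oplus P$. It is *strong* if, in addition, $\operatorname{rev}_\ell L=\lambda^\ell L(1/\lambda)$ is an $\ell$-ification of $\operatorname{rev}_kP$.

A linear map has *maximal rank* if it is injective or surjective. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the parameters. We will use that a nonzero polynomial in $(w,w')\in\mathbb C^j\times\mathbb C^j$ cannot vanish at all the points $(w,\overline w)$.

Throughout, $k=m\ell$ and $m\ge2$.

**Definition 2.1.** Let $L=\sum_{i=0}^\ell\lambda^iL_i$, where the $L_i$ are $m\times m$ matrices over the free algebra $\mathbb F\langle X_0,\dots,X_k\rangle$. Let $L_P$ be the result of substituting $P_j$ for $X_j$ and $I_n$ for $1$. We call $L$ a *generalized companion $\ell$-ification* if $L_P$ is a strong $\ell$-ification of $P$ for all $n$ and all $P\in\mathbb F_k[\lambda]^{n\times n}$. Such an $L$ is

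- *Hermitian* if $L_P$ is Hermitian whenever $P$ is;
- *affine* if its entries have degree at most one in the $X_j$;
- *companion* if each entry of each $L_i$ is a scalar or a scalar multiple of one $X_j$.

**Lemma 2.2.** *For a generalized companion $\ell$-ification, $\det L_P(\lambda)=c_n\det P(\lambda)$, where $c_n\ne0$ depends only on $n$.*

*Proof.* For each $P$ the two determinants are proportional. Hence
$$\det L_P(\lambda)\,\det P_0=\det L_P(0)\,\det P(\lambda)$$
identically in $\lambda$ and the entries of $P$. The irreducible polynomial $\det P_0$ does not divide $\det P(\lambda)$, so $c_n=\det L_P(0)/\det P_0$ is a polynomial in the entries of $P$.

This polynomial does not vanish at any complex $P$ with $\det P\not\equiv0$. For $\mathbb F=\mathbb C$, this follows from the definition. For $\mathbb F=\mathbb R$, apply the definition to the real $2n\times2n$ form of $P$, which is similar to $P\oplus\overline P$ by a constant matrix. The complex zeros of $c_n$ therefore lie in $\{\det P_0=\det P_k=0\}$, which has codimension two. So $c_n$ is a nonzero constant. ∎

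### 2.1. The defect

**Proposition 2.3.** *Let $L$ be a Hermitian generalized companion $\ell$-ification. There are $\varepsilon=\pm1$ and integers $a,b\ge0$ with $a+b=m-1$ such that*
$$\operatorname{In}L_P(\xi)=\operatorname{In}(\varepsilon P(\xi))+(an,bn,0)\tag{2.1}$$
*for all Hermitian $P$ and all $\xi\in\mathbb R$. If $\ell$ is odd, then $a=b$.*

*Proof.* Fix $n$. The set of pairs $(P,\xi)$ for which $P(\xi)$ has a given inertia is connected, as the coordinates $(P(\xi),P_1,\dots,P_k,\xi)$ show. On this set $L_P(\xi)$ has constant nullity, equal to that of $P(\xi)$. It therefore has constant inertia.

For scalar polynomials $p$, let $(a,b,1)$ be the inertia on the set $p(\xi)=0$. By continuity, the inertia on each of the sets $p(\xi)>0$ and $p(\xi)<0$ is $(a+1,b,0)$ or $(a,b+1,0)$. The two differ, by Lemma 2.2. This proves (2.1) for $n=1$. For general $n$ it suffices to test constant diagonal $P$, and then $L_P$ is permutation similar to a direct sum of scalar cases.

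Let $\ell$ be odd and $p=\pm\lambda^k$. The leading coefficient of $L_p$ is nonsingular, so $L_p(\xi)$ and $L_p(-\xi)$ have opposite signatures for large $\xi$. Hence $2(a-b)\pm\varepsilon(1+(-1)^k)=0$ for both signs, and $a=b$. ∎

The *defect* of $L$ is $\nu=\min\{a,b\}$. Replacing $L_P$ by $\pm L_{\pm P}$, we can arrange that $\varepsilon=1$ and $b=\nu$. Then $\nu=0$ means that $L_P(\xi)$ is positive (semi)definite exactly when $P(\xi)$ is.

### 2.2. Matrix products and Möbius transformations

Give the free algebra the involution that fixes each $X_j$, conjugates scalars and reverses products. On Hermitian data, this is conjugate transposition.

**Definition 2.4.** We say that $L$ is *computable with $\mu$ products* if there are $G_t=A_tB_t$, $1\le t\le\mu$, such that:

- $A_t$ and $B_t$ are $\mathbb F$-linear combinations of $1$, the $X_j$, and the $G_i,G_i^*$ with $i<t$;
- each entry of each $L_i$ is an $\mathbb F$-linear combination of $1$, the $X_j$, and all the $G_t,G_t^*$.

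Over $\mathbb C$, a polynomial $P$ is $*$-even if and only if $P(\mathrm i\lambda)$ is Hermitian. It is $*$-palindromic if and only if $(\lambda+\mathrm i)^kP\big(\frac{\lambda-\mathrm i}{\lambda+\mathrm i}\big)$ is Hermitian. Multiplication by $\mathrm i$ accounts for the other three $*$-structures. These transformations are linear in the coefficients and preserve strong $\ell$-ifications [11, Cor. 8.6], so they carry Theorem 1.1 to all six structures. In the palindromic case with $\ell$ even, (2.1) compares $z^{-\ell/2}L_P(z)$ with $z^{-k/2}P(z)$ on $|z|=1$.

## 3. Block minimal bases polynomials with a Gram term

In Sections 3 and 4, $\ell$ is even unless stated otherwise. Given $0\le\nu\le(m-1)/2$, set
$$h=\ell/2,\qquad r=\nu+1,\qquad s=m-2r+1,\qquad e=(m-1)h.$$
Then $s\ge0$, $k=2e+\ell$ and $r\ell+sh=e+\ell$.

**Definition 3.1.** A pair of columns $N\in\mathbb F_e[\lambda]^r$, $v\in\mathbb F_{e+h}[\lambda]^s$ is *admissible* if the following map is bijective:
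$$\Phi:\mathbb F_{\ell-1}[\lambda]^{1\times r}\oplus\mathbb F_{h-1}[\lambda]^{1\times s}\to\mathbb F_{e+\ell-1}[\lambda],\qquad(f,g)\mapsto fN+gv.$$

The pair $N_i=\lambda^{(i-1)\ell}$, $v_j=\lambda^{r\ell+(j-1)h}$ is admissible, so $\det\Phi$ is a nonzero polynomial in $(N,v)$. For generic $N$, the admissible $v$ are therefore dense.

**Lemma 3.2.** *Let $(N,v)$ be admissible. There are $K\in\mathbb F_\ell[\lambda]^{(m-r)\times r}$ and $U\in\mathbb F_h[\lambda]^{(m-r)\times s}$ with $KN+Uv=0$ such that $[K\ \ U]$ and $\left[\begin{smallmatrix}N\\v\end{smallmatrix}\right]$ have full rank at every $z\in\mathbb C$. The same holds after reversing $K,U,N,v$ at their respective grades.*

*Proof.* Extend $\Phi$ to rows $f,g$ of grades $\ell,h$. The extension is onto $\mathbb F_{e+\ell}[\lambda]$, so its kernel has dimension $r+s-1=m-r$. Take a basis of this kernel as the rows of $[K\ \ U]$.

If a nontrivial complex combination of these rows vanished at $z$, division by $\lambda-z$ would give a nonzero vector in the kernel of the complexification of $\Phi$. The entries of $N$ and $v$ have no common zero because $1$ is in the image of $\Phi$. Finally, the reversed pair is admissible and the reversed rows are a basis of its kernel, so the same argument applies to them. ∎

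In block formulas, $K,U,N,v$ stand for their Kronecker products with $I_n$.

**Theorem 3.3.** *Let $K,U,N,v$ be as in Lemma 3.2. Let $M$ be $rn\times rn$ of grade $\ell$, and let $C$ and $C'$ be $sn\times rn$ and $rn\times sn$ of grade $h$. Then*
$$\mathcal L=\begin{bmatrix}M&K^*\\K&0\end{bmatrix}+\begin{bmatrix}C'\\U\end{bmatrix}\begin{bmatrix}C&U^*\end{bmatrix}\tag{3.1}$$
*is a strong $\ell$-ification of the grade-$k$ polynomial*
$$Q=N^*MN+v^*CN+N^*C'v-v^*v.\tag{3.2}$$
*If $M^*=M$ and $C'=C^*$, then $\operatorname{In}\mathcal L(\xi)=\operatorname{In}Q(\xi)+((m-1-\nu)n,\nu n,0)$ for all real $\xi$.*

*Proof.* Consider
$$\mathcal B=\begin{bmatrix}M&C'&K^*\\C&-I_{sn}&U^*\\K&U&0\end{bmatrix}.$$
Block elimination with the pivot $-I_{sn}$ reduces $\mathcal B$ to $\mathcal L\oplus(-I_{sn})$.

We now reduce $\mathcal B$ in a second way, following [4, Th. 4.2]. By Lemma 3.2 and the Smith form, there is a unimodular $T$ with $[K\ \ U]T=[I\ \ 0]$ whose last column is $\left[\begin{smallmatrix}N\\v\end{smallmatrix}\right]$. After tensoring $T$ with $I_n$,
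$$(T\oplus I)^*\,\mathcal B\,(T\oplus I)=\begin{bmatrix}\times&\times&I\\\times&Q&0\\I&0&0\end{bmatrix}.$$
The identity blocks have order $(m-r)n$ and eliminate the blocks marked $\times$. Thus $\mathcal L\oplus(-I_{sn})$ is unimodularly equivalent to $Q\oplus\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Comparing Smith forms shows that $\mathcal L$ is an $\ell$-ification of $Q$. Reversing every factor in (3.1) and (3.2) shows that it is strong.

In the Hermitian case all these steps are congruences at real points. The inertia formula follows, since $m-r=m-1-\nu$ and $m-r-s=\nu$. ∎

The Hermitian block-Kronecker polynomials of [3] belong to the case $s=0$, so their defect is $(m-1)/2$.

**Corollary 3.4.** *Let $(N,v)$ be admissible. Suppose that Hermitian $M(p)\in\mathbb F_\ell[\lambda]^{r\times r}$ and $C(p)\in\mathbb F_h[\lambda]^{s\times r}$ depend real-linearly on $p\in\mathbb R_k[\lambda]$ and satisfy*
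$$N^*M(p)N+v^*C(p)N+N^*C(p)^*v=p.\tag{3.3}$$
*Then there is a Hermitian generalized companion $\ell$-ification (3.1) of defect $\nu$ in which $M,C,C'$ are affine.*

*Proof.* Write $P+(v^*v)I_n=\sum_j\lambda^j\widetilde P_j$, and take
$$M=\sum_jM(\lambda^j)\otimes\widetilde P_j,\qquad C=\sum_jC(\lambda^j)\otimes\widetilde P_j,\qquad C'=\sum_jC(\lambda^j)^*\otimes\widetilde P_j.$$
Then $Q=P$ for every $P$. If $P$ is Hermitian, then $M^*=M$ and $C'=C^*$. ∎

The only term of this formula that requires matrix products is $C'C$.

## 4. Hermitian ℓ-ifications with prescribed defect

We first make the term $N^*MN$ in (3.3) cover as many dimensions as possible. We then cover the remaining ones at the rate of two per product. Call a column $N$ *$\ell$-free* if $fN\neq0$ for every nonzero row $f$ of grade $\ell$.

**Lemma 4.1.** *For generic $N\in\mathbb C_e[\lambda]^r$, the map $M\mapsto N^*MN$ from $\mathbb C_\ell[\lambda]^{r\times r}$ to $\mathbb C_{2e+\ell}[\lambda]$ has maximal rank.*

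*Proof.* The case $r=1$ is clear. Let $r\ge2$, and allow $e\ge0$ to be arbitrary. It suffices to find columns $N,N'$ of grade $e$ for which $M\mapsto N'^\top MN$ has maximal rank, because a nonzero minor remains a nonzero polynomial after we set $N'=\overline N$.

Put $e_0=(r-1)(\ell+1)$. For $e\le e_0$, the choice
$$N=N'=\big(\lambda^{\min\{i(\ell+1),\,e\}}\big)_{i=0}^{r-1}\tag{4.1}$$
gives a surjective map. For $e=e_0$, this column is $\ell$-free.

Now suppose that $N,N'$ are $\ell$-free, of grades $e,e'$, and that the map into $\mathbb C_{e+e'+\ell}[\lambda]$ has maximal rank. We show that either grade can be raised by one while keeping these properties. By symmetry, it is enough to replace $N$ by
$$N_\tau=(\lambda-z)N+\tau c,\qquad z\in\mathbb C,\quad c\in\mathbb C^r.\tag{4.2}$$
For small $\tau$, the column $N_\tau$ is $\ell$-free, and an injective map stays injective.

If the map is not injective, it is surjective. Choose $M_i$ with $N'^\top M_iN=\lambda^i$ for $0\le i\le e+e'+\ell$, and choose $M\neq0$ in the kernel. Since $N'$ is $\ell$-free, there are $z,c$ such that $g=N'^\top Mc$ does not vanish at $z$. For $\tau\ne0$, the new image contains $g=\tau^{-1}N'^\top MN_\tau$ and all the $N'^\top M_iN_\tau$. As $\tau\to0$, these tend to $g$ and the $(\lambda-z)\lambda^i$, which form a basis of $\mathbb C_{e+e'+\ell+1}[\lambda]$. So the new map is surjective for small $\tau\neq0$. ∎

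**Lemma 4.2.** *Let $N_1$ be a polynomial of degree $e$ that is coprime to $\overline{N_1}$. Let $S=\overline S$ be a subspace of $\mathbb C_k[\lambda]$ of codimension $\sigma$, and let $1\le t\le h$ satisfy $2t-1\le\sigma$. Put*
$$O_t(z)=(\lambda-z)^{e+\ell-t+1}\,\mathbb C_{t-1}[\lambda].$$
*Then $S+N_1O_t(z)+\overline{N_1O_t(z)}$ has codimension $\max\{0,\sigma-2t\}$ for some $z\in\mathbb C$.*

*Proof.* For any linear map $\varphi$ on $\mathbb C_{e+\ell}[\lambda]$,
$$\dim\varphi(O_t(z))=\min\{t,\operatorname{rank}\varphi\}\quad\text{for all but finitely many }z.\tag{4.3}$$
Indeed, suppose that the Wronskian of a basis of $\ker\varphi$ is nonzero at $z$. Then the orders of vanishing at $z$ that occur in $\ker\varphi$ are $0,\dots,\dim\ker\varphi-1$. Hence $O_t(z)\cap\ker\varphi$ has dimension $\max\{0,t-\operatorname{rank}\varphi\}$.

Let $V=\mathbb C_k[\lambda]/S$, and let $T,T'$ be the images in $V$ of $N_1\mathbb C_{e+\ell}[\lambda]$ and of its conjugate. Coprimality gives $T+T'=V$. Since $\dim T=\dim T'$, both dimensions are at least $\lceil\sigma/2\rceil\ge t$.

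Apply (4.3) to multiplication by $N_1$, followed by the projections onto $V$ and onto $V/T'$. For some $z$, the image $E$ of $N_1O_t(z)$ in $V$ satisfies
$$\dim E=t,\qquad\dim(E+T')=\min\{t+\dim T',\sigma\}\ge\min\{2t,\sigma\}.$$
Next apply (4.3) to multiplication by $\overline{N_1}$, followed by the projection onto $V/E$. For some $z'$, the image of $N_1O_t(z)+\overline{N_1}O_t(z')$ in $V$ has dimension $\min\{2t,\sigma\}$. This is witnessed by a nonzero minor in $(z,z')$, so we may take $z'=\overline z$. ∎

**Theorem 4.3.** *Let $\mathbb F=\mathbb C$, let $\ell$ be even, and let $0\le\nu\le(m-1)/2$. Put*
$$\Delta=\max\{0,\ k+1-(\ell+1)(\nu+1)^2\}.$$
*There is a Hermitian generalized companion $\ell$-ification of defect $\nu$, of degree at most two in the $X_j$, that is computable with $\lceil\Delta/2\rceil$ products.*

*Proof.* Choose $N$ generic. By Lemma 4.1, the image $S$ of $M\mapsto N^*MN$ has codimension $\Delta$, and clearly $S=\overline S$. The first entry $N_1$ has degree $e$ and is coprime to $\overline{N_1}$.

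Since $r^2\ge2r-1$, we have $\Delta\le s\ell=2sh$. We can therefore write
$$\lceil\Delta/2\rceil=t_1+\dots+t_s,\qquad0\le t_j\le h.$$
Apply Lemma 4.2 successively for the nonzero $t_j$, obtaining points $z_j$, and let $z_j=0$ when $t_j=0$. Put $\overline{v_j}=(\lambda-z_j)^{e+h}$ and $g_j=(\lambda-z_j)^{h-t_j+1}$. Then $\mathbb C_k[\lambda]$ is spanned by $S$, the spaces $\overline{v_j}g_jN_1\mathbb C_{t_j-1}[\lambda]$, and their conjugates. This remains true under small changes of $v$, so we may also assume that $(N,v)$ is admissible.

Represent a real polynomial $p$ in this way, and average the representation with its conjugate. This solves (3.3) with $M(p)$ Hermitian and with $C(p)$ zero outside its first column. That column has entries $g_j\gamma_j$, where $\deg\gamma_j<t_j$. Do this on a basis of $\mathbb R_k[\lambda]$, extend linearly, and apply Corollary 3.4.

In the resulting formula the coefficients of $\gamma_j$ are affine in the $X_i$, and the only nonzero block of $C'C$ is
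$$\sum_j\overline{g_j}g_j\,\gamma_j^*\gamma_j.$$
For $t_j\ge1$, the polynomial $\gamma_j^*\gamma_j$ has grade $2t_j-2$. It is thus a linear function of its values at $0,\pm\mathrm i,\dots,\pm(t_j-1)\mathrm i$. Each value is one product, and the values at conjugate points are adjoints of each other. So $t_j$ products suffice for the $j$th term. ∎

**Example 4.4.** For $\ell=2$ and $\nu=0$ there is an explicit palindromic formula. Under the transformation of Section 2.2, each starred factor in (3.1) and (3.2) is also reversed. Let $Z$ be the lower shift matrix of order $m-1$, and take
$$K=(1,0,\dots,0)^\top,\quad U=\lambda I-Z,\quad N=\lambda^{m-1},\quad v=-(\lambda^{m-2},\dots,\lambda,1)^\top,$$
$$M=P_{m-1}+\lambda\big(P_m+(m-1)I\big)+\lambda^2P_{m+1},$$
$$C=-\lambda\begin{bmatrix}P_{m+2}\\\vdots\\P_{2m}\end{bmatrix},\qquad C'=-\begin{bmatrix}P_{m-2}&\cdots&P_0\end{bmatrix}.$$
Then $Q=P$, and the only products are $P_jP_{2m-j}$ for $0\le j\le m-2$. For $k=6$ we obtain
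$$L_P=\begin{bmatrix}P_2+\lambda(P_3+2I+P_1P_5+P_0P_6)+\lambda^2P_4&\lambda^2I-P_1&\lambda P_1-P_0\\I-\lambda^2P_5&\lambda I&-\lambda^2I\\\lambda P_5-\lambda^2P_6&-I&2\lambda I\end{bmatrix}.$$
If $P$ is $*$-palindromic and $|z|=1$, then $z^{-1}L_P(z)$ is positive semidefinite exactly when $z^{-m}P(z)$ is. For $m=2$ we recover the quartic formula of [3, §5], up to signs and block transposition.

### 4.1. Affine real symmetric ℓ-ifications

**Lemma 4.5.** *Let $r\ge1$ and $e,\ell\ge0$ be any integers. For generic $N\in\mathbb R_e[\lambda]^r$, the map $M\mapsto N^\top MN$ from the symmetric matrices in $\mathbb R_\ell[\lambda]^{r\times r}$ to $\mathbb R_{2e+\ell}[\lambda]$ has maximal rank.*

*Proof.* We may assume $r\ge2$. We use induction on $\ell$ and, for fixed $\ell$, on $e$. The columns (4.1) settle $e\le e_0$.

Let $e\ge e_0$. By induction, a generic $N$ is $\ell$-free and gives maximal rank in grades $\ell$ and $\ell-1$, the latter condition being empty for $\ell=0$. Denote the two kernels by $\mathcal K_\ell$ and $\mathcal K_{\ell-1}$. Take $N_\tau$ as in (4.2), with $z,c$ real, and put $g_M=c^\top MN$ and $f_M=c^\top Mc$. Then
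$$N_\tau^\top MN_\tau=(\lambda-z)^2N^\top MN+2\tau(\lambda-z)g_M+\tau^2f_M.$$

If $\mathcal K_\ell=0$, the new map is injective for small $\tau$. Otherwise the old map is surjective. Then every element of $(\lambda-z)^2\mathbb R_{2e+\ell}[\lambda]$ is a limit of elements of the new image as $\tau\to0$. So is $(\lambda-z)g_M$ for each $M\in\mathcal K_\ell$.

If $\mathcal K_\ell$ is spanned by one matrix $M$, then $\ell$-freeness gives $z,c$ with $g_M(z)\ne0$. The rank rises by one, and the new map is injective.

Suppose that $\dim\mathcal K_\ell\ge2$. Then $\mathcal K_\ell$ contains matrices $M_1,M_2$ that are independent over $\mathbb R(\lambda)$. If it did not, we would have $\mathcal K_\ell=M_0\mathbb R_t[\lambda]$ with $t\ge1$, and $\mathcal K_{\ell-1}=M_0\mathbb R_{t-1}[\lambda]\ne0$. Both old maps would then be surjective, giving the contradiction
$$1=\dim\mathcal K_\ell-\dim\mathcal K_{\ell-1}=\tbinom{r+1}2-1\ge2.$$

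Write $g_i,f_i$ for $g_{M_i},f_{M_i}$, regarded as forms in $c$ over $\mathbb R(\lambda)$. The $g_i$ are nonzero, and the $f_i$ are not proportional. If $g_1f_2=g_2f_1$, then $g_1$ would divide $f_1$. By Gauss's lemma, $f_1$ would be a product of two linear forms with coefficients in $\mathbb R_\ell[\lambda]$. One of them would vanish at $c=N$, contradicting $\ell$-freeness.

We can therefore choose $z,c$, and recombine $M_1,M_2$ with constant coefficients, so that
$$(g_1(z),f_1(z))=(1,0),\qquad(g_2(z),f_2(z))=(0,1).$$
Take $M_3$ with $N^\top M_3N=2g_2/(\lambda-z)$. Then
$$\tau^{-2}N_\tau^\top(M_2-\tau M_3)N_\tau\longrightarrow f_2-2(\lambda-z)g_{M_3}.$$
This limit is nonzero at $z$, while $(\lambda-z)g_1$ has a simple zero there. The limits thus span $\mathbb R_{2e+\ell+2}[\lambda]$, and the new map is surjective for small $\tau\ne0$. ∎

**Theorem 4.6.** *Let $\mathbb F=\mathbb R$, let $\ell$ be even, and let $0\le\nu\le(m-1)/2$. An affine symmetric generalized companion $\ell$-ification of defect $\nu$ exists if and only if*
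$$(\ell+1)\binom{\nu+2}2\ge k+1.$$

*Proof.* If the inequality holds, the map in Lemma 4.5 is surjective for generic $N$. Choose an admissible $v$ and apply Corollary 3.4 with $C=0$. Necessity is proved in Theorem 5.1. ∎

### 4.2. Companion ℓ-ifications

For the grades treated in [3], a defect of order $\sqrt m$ can be reached without even adding coefficients of $P$.

**Proposition 4.7.** *Let $\ell$ be even and $m=2d+1\ge3$. There is a Hermitian companion $\ell$-ification, with real scalars, of defect at most $2\sqrt{2d}+1$.*

*Proof.* Put $t=\lceil\sqrt{d/2}\,\rceil$. Let $\mathcal A$ consist of the first $t$ and the last $t$ elements of $\{0,\dots,d\}$, together with the multiples of $t$ in that set. Then
$$\mathcal A+\mathcal A=\{0,\dots,2d\},\qquad r:=|\mathcal A|\le2t+d/t\le2\sqrt{2d}+2.$$
Let $\mathcal A^c=\{0,\dots,d\}\setminus\mathcal A$. Give $N$ the entries $\lambda^{\alpha\ell}$ for $\alpha\in\mathcal A$, and give $v$ the entries $\lambda^{\beta\ell},\lambda^{\beta\ell+h}$ for $\beta\in\mathcal A^c$. This pair is admissible, because $\Phi$ takes the monomial basis onto the monomial basis.

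For $0\le j\le2d$, set
$$B_j=\sum_{i=0}^{\ell-1}\lambda^iP_{j\ell+i}+\lambda^\ell D_j.$$
Here $D_{2d}=P_k$, $D_j=I$ if $j+1\in\{2\beta,2\beta+1\}$ for some $\beta\in\mathcal A^c$, and $D_j=0$ otherwise. These rules do not conflict, since $1\le\beta\le d-1$.

For each $j$, choose $\alpha,\alpha'\in\mathcal A$ with $\alpha+\alpha'=j$. If $\alpha=\alpha'$, place $B_j$ in position $(\alpha,\alpha)$ of $M$. Otherwise place $B_j/2$ in positions $(\alpha,\alpha')$ and $(\alpha',\alpha)$. All other blocks are zero. Then $N^*MN=P+v^*v$. By Theorem 3.3, formula (3.1) with $C=0$ and $C'=0$ is a Hermitian companion $\ell$-ification of defect $r-1$. ∎

## 5. There are no cheaper Hermitian generalized companion ℓ-ifications

**Theorem 5.1.** *Let $L$ be a Hermitian generalized companion $\ell$-ification of defect $\nu$, computable with $\mu$ products. Then*
$$k+1\le\begin{cases}2\mu+(\ell+1)(\nu+1)^2&\text{if }\mathbb F=\mathbb C,\\[2pt]\mu+(\ell+1)\binom{\nu+2}2&\text{if }\mathbb F=\mathbb R.\end{cases}$$

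We use the following criterion.

**Lemma 5.2** [9, Prop. 3.3]. *Let $A_0,\dots,A_u$ be square matrices over a field of characteristic zero. Suppose that*
$$\det\Big(I+\sum_{i=0}^uA_i\otimes Z_i\Big)=\det(I+A_0\otimes Z_0)$$
*for all tuples of square matrices $Z_i$ of every size over that field. Then $A_1,\dots,A_u$ generate a nilpotent ideal in the algebra generated by $A_0,\dots,A_u$.*

*Proof of Theorem 5.1.* We find a large space of polynomials on which $L$ is affine. We then show that each polynomial in it is determined by a fixed compression of $L$ of order at most $\nu+1$.

**Step 1: removing the products.** Let $\Pi\subseteq\mathbb R_k[\lambda]$ have basis $q_0,\dots,q_u$. Substitute for $X_j$ the coefficient of $\lambda^j$ in $\sum_iq_iy_i$, where the $y_i$ are free self-adjoint variables. This substitution respects the involution.

Start with $\Pi=\mathbb R_k[\lambda]$, and suppose that $G_1,\dots,G_{t-1}$ have become affine in the $y_i$. Their adjoints are then affine, and so are both factors of $G_t$. Write the first factor as $\alpha+\sum_i\alpha_iy_i$, and replace $\Pi$ by
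$$\Big\{\sum_i\eta_iq_i:\ \eta_i\in\mathbb R,\ \sum_i\alpha_i\eta_i=0\Big\}.$$
The first factor becomes a scalar, so $G_t$ becomes affine. The dimension drops by at most $2$ over $\mathbb C$, and by at most $1$ over $\mathbb R$.

After $\mu$ steps, $\Pi$ has codimension at most $2\mu$ or $\mu$, respectively. If $\Pi=0$, we are done. Otherwise let $q_0,\dots,q_u$ again denote a basis. Then
$$L_P=H_0\otimes I+\sum_iH(q_i)\otimes Y_i\qquad\text{whenever }P=\sum_iq_iY_i,\tag{5.1}$$
where $H_0$ and $H(q)$ are $m\times m$ of grade $\ell$, and $H$ is real-linear on $\Pi$. Taking real scalars $Y_i$ shows that these matrices are Hermitian.

**Step 2: a nilpotent ideal.** Work over $\mathbb K=\mathbb F(\lambda)$, with conjugation acting on coefficients. The matrix $B=H_0+H(q_0)=L_{q_0}$ is invertible. Put
$$A_0=B^{-1}H(q_0),\qquad A_i=B^{-1}\Big(H(q_i)-\frac{q_i}{q_0}H(q_0)\Big)\quad(i\ge1).$$
Applied to (5.1), Lemma 2.2 gives a polynomial identity in the entries of the $Y_i$, so the identity also holds for matrices over $\mathbb K$. Substitute $Y_i=Z_i$ for $i\ge1$ and $Y_0=I+Z_0-\sum_{i\ge1}(q_i/q_0)Z_i$. Dividing by the value at $Z=0$, we obtain
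$$\det\Big(I+\sum_{i=0}^uA_i\otimes Z_i\Big)=\det(I+Z_0).$$
In particular $\det(I+zA_0)=1+z$, so $1$ is an algebraically simple eigenvalue of $A_0$. By Lemma 5.2, the ideal $\mathcal J$ generated by $A_1,\dots,A_u$ is nilpotent.

**Step 3: an isotropic subspace.** All the $A_i$ are self-adjoint for the nondegenerate form $\langle x,y\rangle=x^*By$ on $\mathbb K^m$. Hence $\mathcal J$ is closed under adjoints. Let $W$ be maximal among the subspaces that are invariant under all $A_i$ and satisfy $W\subseteq W^\perp$. Put $w=\dim W$ and $V=W^\perp/W$. The $A_i$ act on $V$, and the induced form on $V$ is nondegenerate. We need three facts.

*(a) We have $w\le\nu$.* The subspace $W$ is totally isotropic for both $L_{q_0}=B$ and $L_{-q_0}=B(I-2A_0)$. Evaluate a polynomial basis of $W$ at a real $\xi$ where it has full rank and $q_0(\xi)\ne0$. By (2.1), the two matrices have inertias $(a+1,b,0)$ and $(a,b+1,0)$ at $\xi$, in some order. Hence $w\le b$ and $w\le a$.

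*(b) For $x\in W^\perp$ and $q\in\Pi$,*
$$x^*H(q)x=\frac q{q_0}\,x^*H(q_0)x.\tag{5.2}$$
Suppose that $\mathcal JV\ne0$, and take the largest $t\ge1$ with $\mathcal J^tV\ne0$. This subspace is invariant. It is also totally isotropic, because $\mathcal J$ is closed under adjoints and $\mathcal J^{2t}V=0$. Its preimage in $W^\perp$ contradicts the maximality of $W$. Therefore $A_iW^\perp\subseteq W$ for $i\ge1$. So $\langle x,A_ix\rangle=0$, which gives (5.2).

*(c) Some $x_0\in W^\perp$ satisfies $x_0^*H(q_0)x_0\ne0$.* The form pairs $W$ perfectly with $\mathbb K^m/W^\perp$. The characteristic polynomials of $A_0$ on these two spaces are therefore conjugate. The simple eigenvalue $1$ can occur in neither, so it occurs on $V$. Thus the Hermitian form $\langle x,A_0y\rangle$ is nonzero on $W^\perp$, and polarization gives $x_0$.

**Step 4: a constant compression.** Clear denominators and extend $x_0$ to a polynomial basis of $W^\perp$, forming the columns of a matrix $R$. Choose a real $\xi$ at which $R$ has full rank and $x_0^*H(q_0)x_0$ is nonzero. Choose $E\in\mathbb F^{m\times w}$ so that $[R(\xi)\ \ E]$ is invertible. Decompose the constant vector $x_0(\xi)$ as
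$$x_0(\xi)=x+E\beta,\qquad x\in W^\perp,\quad\beta\in\mathbb K^w.$$
By Cramer's rule, $x$ and $\beta$ have no pole at $\xi$, and $x(\xi)=x_0(\xi)$. Hence $x^*H(q_0)x\ne0$.

The matrix $\Gamma=[x_0(\xi)\ \ E]$ is constant, with $w+1$ columns, and $x=\Gamma\left[\begin{smallmatrix}1\\-\beta\end{smallmatrix}\right]$. If $\Gamma^*H(q)\Gamma=0$, then $x^*H(q)x=0$, and (5.2) forces $q=0$. So
$$q\longmapsto\Gamma^*H(q)\Gamma$$
embeds $\Pi$ in the space of Hermitian $(w+1)\times(w+1)$ polynomials of grade $\ell$. This space has real dimension $(\ell+1)(w+1)^2$ over $\mathbb C$, and $(\ell+1)\binom{w+2}2$ over $\mathbb R$. Together with (a) and Step 1, this proves the theorem. ∎

Theorems 4.3 and 5.1 together prove Theorem 1.1.

**Remark 5.3.** Neither (2.1) nor the proof above uses that $L_P$ is strong, or that it has exactly $k/\ell$ block rows. Larger formulas that give only $\ell$-ifications therefore obey the same bound.

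**Remark 5.4.** For even $\ell$, every Hermitian companion $\ell$-ification has $\nu>\sqrt{2m/3}-1$. The order of growth in Proposition 4.7 is thus optimal. If $k=2\ell$, then $\nu=0$, and at least $\ell/2$ products are necessary. For the $*$-structures and the real symmetric structure, this extends the nonexistence theorem [3, Th. 5.1] to every $\ell$ and makes it quantitative.

## 6. Conclusions

The Hermitian $\ell$-ifications of [3] have the only possible defect when $\ell$ is odd. When $\ell$ is even, their defect $(m-1)/2$ can be lowered to order $\sqrt m$ without matrix products, and no further. Over $\mathbb C$, inequality (1.1) gives the exact cost of every smaller defect.

Two problems remain. The first is the exact least defect of companion forms, which we have determined only up to a constant factor and only for odd $m$. The second is the real symmetric case with products. There we do not know whether Theorem 5.1 is sharp, or whether defect zero can be attained.
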